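# Clustering Many Task Types in Polynomial Time: How Many Tasks Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

When crowdsourced tasks come in $K$ unknown types, the tasks must be sorted before the right worker weights can be applied. We give a polynomial-time spectral algorithm that uses Poisson-sampled responses of $n$ workers to $d$ tasks. It estimates the mean response vector of every task with squared error
$$\widetilde O\Big(1+K\sqrt{n/d}+K/d^{1/4}\Big).$$
The reliability vectors are arbitrary, and no spectral gap, incoherence or separation is assumed. The same bound holds for $d$ points from $K$ spherical Gaussians in $\mathbb R^n$ with arbitrary centers. In particular, $nK^2+K^4$ samples suffice for perfect clustering at polylogarithmic separation.

We give lower bounds for both terms. The term $nK^2$, and more generally the threshold $K\sqrt{n/d}$, cannot be improved by a polynomial factor under a bipartite planted clique conjecture. For $n\ge K$, the term $K^4$ is necessary for low-degree polynomials.

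## 1 Introduction

Crowdsourcing algorithms infer labels by giving more weight to more reliable workers. In the model of Dawid and Skene [6], a worker has the same reliability on all tasks, and the optimal error is well understood [10]. Mandal, Kong, Katselis and Srikant [20] showed that a single weight vector is inadequate when there are two types of tasks. They separated the two types with a spectral method, under conditions on the spectrum of the signal.

This paper asks what it costs not to know the types when there are many of them. The same question is basic for Gaussian mixtures, with workers as coordinates and tasks as samples. With unlimited computation, about $nK$ tasks suffice at logarithmic separation [8]. For arbitrary centers, the known efficient methods need either a squared separation of order $\sqrt K$, or a number of tasks that is a large unspecified power of $K$. Our contributions are as follows.

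1. We give a polynomial-time algorithm that attains the bound in the abstract for arbitrary centers (Theorem 3.8). It yields perfect clustering when the types are separated at that scale.
2. For nonnegative reliabilities, the algorithm correctly labels every task whose reliability vector is longer than that scale. The types need not be separated (Theorem 3.10).
3. We show, by reduction from bipartite planted clique, that the term $K\sqrt{n/d}$ is necessary (Theorem 3.2). When $K\le\sqrt n$, the upper and lower bounds therefore match up to factors $d^{o(1)}$. At logarithmic separation, the reduction produces a mixture with exactly equal weights.
4. We prove a low-degree lower bound showing that $K^{4-o(1)}$ tasks are needed for polylogarithmic estimation error, even with only $K$ workers (Theorem 3.3).

## 2 Background

### 2.1 Problem Setting

Write $L=\lceil\log d\rceil$, and let $\Pi_V$ be the orthogonal projection onto $V$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. The letters $C,c$ denote positive constants. We assume that $d$ is sufficiently large. Running times count real arithmetic operations, eigendecompositions and draws from standard distributions.

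Each task $j\in[d]$ has an unknown deterministic type $k_j$. We study two observation models.

**Crowd model.** Task $j$ has a label $y_j\in\{\pm1\}$, and type $k$ has a reliability vector $r_k\in[-1,1]^n$. Worker $i$ answers task $j$ a $\mathrm{Poisson}(\lambda)$ number of times, where $\lambda>0$ is known. Each answer equals $y_j$ with probability $(1+r_{k_ji})/2$. All counts and answers are independent. This sampling scheme is standard for permutation-based models [12, 21]. We put $\theta_j=y_jr_{k_j}$.

**Gaussian model.** We observe independent vectors $X_j\sim N(\theta_j,I_n)$, where $\theta_j$ depends only on $k_j$. In this model we put $\lambda=1$.

**Assumption 2.1.** For a known integer $K$, every type contains at least $d/K$ tasks. Moreover, $n\le d$ and $16K^2\le d$.

Thus there are at most $K$ types. Our bounds are expressed through
$$\tau=1+K\sqrt{\frac nd}+\left(\frac{K^3\min(n,K)}{d}\right)^{1/4}.\tag{1}$$

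### 2.2 Related Work: Task-Dependent Reliabilities

The closest crowdsourcing result is [20]. It treats two types, with exactly one answer per worker and task, and needs only order $\log d$ workers when its spectral parameters are constant. The specialization models of [14, 23] allow many types but impose a block structure on the reliabilities. The permutation-based models of [22, 24] allow every task its own reliabilities, provided that the workers are ranked in the same way on all tasks. We impose neither structure.

### 2.3 Related Work: Clustering of Mixtures

Let $\Delta$ be the smallest distance between the centers of a balanced Gaussian mixture. We ignore logarithmic factors in this subsection.

Exact $K$-means succeeds when $\Delta^2\gtrsim1+\sqrt{nK/d}$, and this is statistically optimal [8]. Lesieur et al. [17] conjectured that efficient algorithms need $\Delta^2\gtrsim K\sqrt{n/d}$. Even, Giraud and Verzelen [8, 9] proved low-degree lower bounds at this threshold. When $n\ge d$ or $K\gtrsim\sqrt d$, their bounds are matched by semidefinite programming [11] or by comparing distances. These are the cases that Assumption 2.1 leaves out.

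In the remaining range, spectral projection [26] followed by a comparison of distances needs $\Delta^2\gtrsim\sqrt K+K\sqrt{n/d}$. Liu and Li [18] reached almost logarithmic separation with polynomially many samples, and Diakonikolas and Kane [7] sharpened the separation. These methods remove the term $\sqrt K$ once $d\ge K^C$ for a large constant $C$. Theorem 3.8 covers the range in between.

Carpentier and Verzelen [4] gave a low-degree lower bound and a matching non-spectral algorithm in this intermediate range. As we recall their results, the additional term is $K/d^{1/4}$, and the algorithm is analyzed for orthogonal centers. None of our proofs depends on that work.

We borrow several ideas. The implicit chain of tensor subspaces is due to Liu and Li [18]. Recursive halving of the dimension was used for robust estimation by Lai, Rao and Vempala [16]. Our reduction begins with Gaussianization, cloning and rotation steps from [2, 3, 19]. Hiding one planted group among unassigned points appears in [15].

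## 3 Main Results

### 3.1 Limitations of Polynomial-Time Algorithms

We use the $k$-part bipartite planted clique conjecture of Brennan and Bresler [2], with polynomial slack. Under the null hypothesis, we observe an $N\times n$ matrix of fair bits. The rows are divided into $k_0$ known parts of equal size. Under the alternative, one uniformly random row is chosen in each part, together with a uniformly random set of $a$ columns. All entries in the resulting submatrix are set to one.

**Assumption 3.1.** Fix $\gamma>0$. Suppose that $N$ and $n$ are polynomially related, $k_0\le N^{1/2-\gamma}$ and $a\le n^{1/2-\gamma}$. Then no randomized polynomial-time test distinguishes the two hypotheses with advantage bounded away from zero.

Let $\mathsf M(t,\rho)$ be the following random instance of the Gaussian model. Draw $\mu_1,\dots,\mu_K$ independently and uniformly from the sphere of radius $\sqrt t$. Independently for each task, set $\theta_j=0$ with probability $\rho$, and otherwise draw $\theta_j$ uniformly from $\{\pm\mu_1,\dots,\pm\mu_K\}$. The clustering error is the fraction of misassigned tasks under the best matching of clusters.

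**Theorem 3.2.** *Let Assumption 3.1 hold, and fix $\eta>0$. Let $d\to\infty$ with $d^\eta\le n\le d$ and $d^\eta\le K\le d^{1/2-\eta}$. Suppose that $0<t\le d^{-\eta}K\sqrt{n/d}$.*

*(a) No polynomial-time algorithm has expected clustering error at most $1/5$ on $\mathsf M(t,1/L)$.*

*(b) If $t=(2+\eta/4)\log K$, the same is true for the equal-weight mixture $\mathsf M(t,0)$.*

*(c) In the crowd model with $\lambda=1$, there is a distribution of instances on which no polynomial-time algorithm labels two thirds of the tasks correctly in expectation. It has $K$ equally likely types with $r_k\ge0$ and $\|r_k\|^2\ge ct/L$, and one type of probability $1/L$ with $r=0$.*

With high probability, these instances satisfy Assumption 2.1 with $3K$ in place of $K$. In (a) and (b), they also satisfy $\Delta^2\ge t$. The value in (b) is just above $2\log K$, where the nearest-center rule with known centers starts to have vanishing error. The proof is in Appendix A.

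The next result is unconditional and concerns the last term of (1).

**Theorem 3.3.** *Fix $\eta\in(0,1)$. Let $K\to\infty$ with $n\ge K$ and $K^2\le d\le K^{4-\eta}$, and put $D=\lfloor K^{\eta/30}\rfloor$. There are a discrete distribution $\nu_0$ and a random discrete distribution $\nu_w$ on $\mathbb R^n$ with the following properties.*

- *All their atoms have weight at least $2/K$.*
- *The distribution $\nu_0$ is supported in the unit ball, whereas $\nu_w$ has an atom of squared norm $D$.*
- *If $\mathbb E_0$ and $\mathbb E_1$ refer to $d$ independent samples from $\nu_0*N(0,I)$ and from $\nu_w*N(0,I)$, with $\mathbb E_1$ also averaging over $w$, then every polynomial $f$ of degree at most $D$ satisfies*
$$|\mathbb E_1f-\mathbb E_0f|\le o(1)\sqrt{\operatorname{Var}_0f}.$$

An estimator with $\max_j\|\hat\theta_j-\theta_j\|^2\le D/16$ would distinguish the two cases. Theorem 3.3 is therefore low-degree evidence that subpolynomial error requires $K^{4-o(1)}$ tasks. The proof is in Appendix B.

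### 3.2 Spectral Clustering

We describe the algorithm in a setting that includes both models. The tasks are divided into *classes* of size at least $d/K$, where $n\le d$ and $K^2\le d$. Each task $j$ supplies $J=CL^4$ independent *views* $Z_j$. Views of different tasks are independent. Their distribution depends only on the class of the task, and
$$\mathbb EZ_j=\theta_j,\qquad\operatorname{Cov}(Z_j)\preceq I.$$
Section 5.5 obtains such views from the data, after rescaling. An event has *overwhelming probability* if it fails with probability at most $d^{-A}$, where $A$ can be made any constant by adjusting the other constants.

The argument has four steps.

1. We construct a version of PCA that captures the mean of every class with small variance, however large the variance of the other classes is (Lemma 3.4).
2. Applying it repeatedly, we find a subspace of dimension $\widetilde O(K)$ that nearly contains the tensor powers of the class means (Lemma 3.5).
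3. Projection onto this subspace gives a norm estimate. It is accurate at class means, and it cannot substantially overestimate the norm of any other vector (Lemma 3.6).
4. We apply this estimate to two tasks and to their midpoint. The parallelogram law then bounds the distance between their means. Averaging nearby tasks halves the squared error, and we repeat (Lemma 3.7).

Step 1 makes the sample size depend on the actual variance profile of the tensors. Step 4 lets us work with $K$ means instead of $K^2$ differences of means. Together, these steps give the exponents in (1).

> **Algorithm 1: Trimmed PCA**
>
> **Input:** a Euclidean space $E$, a positive function $b$, and independent samples $W_j\in E$ for each task.
>
> Set $U=E$ and $V=\{0\}$. While $u=\dim U>K$:
>
> 1. Draw fresh samples $W_j,W_j',W_j''$. Trim each one by setting $\widetilde W=\Pi_UW\cdot\mathbf 1\{\|\Pi_UW\|^2\le L^4b(u)\}$.
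> 2. Let $U^+\subset U$ be spanned by the top $\lfloor u/2\rfloor$ eigenvectors of $\sum_j\widetilde W_j\widetilde W_j^\top$. Let $U^-$ be its orthogonal complement in $U$.
> 3. Add to $V$ the top $K$ left singular vectors of $\Pi_{U^-}\big(\sum_j\widetilde W_j'\widetilde W_j''^\top\big)\Pi_{U^-}$, viewed as an operator on $U^-$. If $\dim U^-\le K$, add all of $U^-$.
> 4. Replace $U$ by $U^+$.
>
> **Return** $V+U$.

Put $R=4KL$, $R_1=\min(n,R)$ and $q=2000L$.

**Lemma 3.4.** *Suppose that $\dim E\le16L^2d$ and that the distribution of $W_j$ depends only on the class of $j$. Call a class regular if its samples satisfy $\|\mathbb EWW^\top\|\le S$, and $\mathbb E\|\Pi_UW\|^2\le b(\dim U)$ for every subspace $U$. The output $V$ of Algorithm 1 has dimension at most $R$. With overwhelming probability, every regular class satisfies*
$$\operatorname{dist}(\mathbb EW,V)^2\le CL^{-3}S+CL^7\max_{K<u\le\dim E}\frac{K\,b(u)}{\sqrt{ud}}.$$

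Fix a reference point $z\in\mathbb R^n$ and a level $s\ge1$. Write $Y=Z-z$ for a centered view. We define the *chain at $(z,s)$* as follows. Let $V_1$ be the output of Algorithm 1 with $E=\mathbb R^n$, $W=Y$ and $b_1(u)=s+u$. For $p=2,\dots,q$, let $V_p$ be its output with
$$E=V_{p-1}\otimes V_1,\qquad W=\Pi_E(Y_1\otimes\dots\otimes Y_p),\qquad b_p(u)=s^p+qR_1s^{p-1}+us^{p-2}.$$
Here $Y_1,\dots,Y_p$ are fresh centered views of the same task.

**Lemma 3.5.** *Let $s\ge L^{12}\tau$. With overwhelming probability, every class whose centered mean $x=\theta-z$ satisfies $1+\|x\|^2\le s$ obeys*
$$\operatorname{dist}(x^{\otimes q},V_q)\le s^{q/2}/10.$$

Now fix $T\ge1000L^{12}\tau$. Build the chain at $(z,s)$ for every level $s=(T/1000)(1+1/q)^i\le20T$, where $i\ge0$ is an integer. For tasks $j,l$, possibly equal, let $Y_1,\dots,Y_q$ be fresh independent copies of $(Z_j+Z_l)/2-z$. When $j=l$, this is just $Z_j-z$. Compute
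$$G=\|\Pi_{V_q}(Y_1\otimes\dots\otimes Y_q)\|.$$
Take the median of $G^{2/q}$ over $CL$ independent repetitions. Let $F_z(j,l)$ be the largest of these medians over all levels $s$.

**Lemma 3.6.** *Put $a_{jl}=\|(\theta_j+\theta_l)/2-z\|^2$. With overwhelming probability, the following hold for all $j,l$.*

*(i) $F_z(j,l)\le1.001\,a_{jl}+T/1000$.*

*(ii) If $j$ and $l$ are in the same class and $a_{jl}\le9T$, then $F_z(j,l)\ge0.999\,a_{jl}-T/1000$.*

We also use a standard *robust mean* [13]. Suppose that we have $CL$ independent copies of a vector whose covariance has trace at most $v$. Select a copy that lies within $4\sqrt v$ of more than half of the copies. By the inequalities of Markov and Hoeffding, more than half of the copies are within $2\sqrt v$ of the expectation, with overwhelming probability. A selection then exists, and it is within $6\sqrt v$ of the expectation.

> **Algorithm 2: Estimating the mean of every task**
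>
> Let $z_j$ be the robust mean of views of task $j$, with $v=n$. Set $T=36n$.
>
> While $T\ge1000L^{12}\tau$:
>
> 1. For each $j$, compute $F=F_{z_j}$. Let $A_j$ be the set of tasks $l$ such that
> $$\|z_l-z_j\|^2\le4T,\qquad F(l,l)\le F(j,j)+\tfrac T{100},\qquad F(j,l)\ge F(j,j)-\tfrac T{100}.$$
> 2. Replace each $z_j$ by the robust mean of fresh copies of $|A_j|^{-1}\sum_{l\in A_j}Z_l$, with $v=nK/d$.
> 3. Replace $T$ by $T/2$.
>
> **Return** $\hat\theta_j=z_j$.

**Lemma 3.7.** *Suppose that $\max_j\|z_j-\theta_j\|^2\le T$ at the start of a round. With overwhelming probability, the updated points satisfy $\max_j\|z_j-\theta_j\|^2\le T/2$.*

These lemmas give the main result, which is proved in Section 5.

**Theorem 3.8.** *Under Assumption 2.1, in either the crowd model or the Gaussian model, there is a polynomial-time estimator such that, with probability at least $1-d^{-10}$,*
$$\max_{j\in[d]}\|\hat\theta_j-\theta_j\|^2\le\mathcal E:=\frac{L^{17}\tau}{\lambda}.$$
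*In particular, $\mathcal E\le3L^{17}/\lambda$ whenever $d\ge nK^2+K^3\min(n,K)$.*

**Corollary 3.9 (Perfect clustering).** *In the Gaussian model, suppose that $\Delta^2>16\mathcal E$. In the crowd model, suppose that $\|r_k\pm r_{k'}\|^2>16\mathcal E$ for all $k\ne k'$ and both signs. Then the types can be recovered exactly in polynomial time, with probability at least $1-d^{-10}$.*

*Proof.* Join $j$ and $l$ when $\|\hat\theta_j-\hat\theta_l\|\le2\sqrt{\mathcal E}$, allowing either sign of $\hat\theta_l$ in the crowd model. By the triangle inequality, this joins exactly the pairs of the same type. ∎

### 3.3 Label Estimation

A label can be recovered even when its type cannot be distinguished from neighboring types. As in [24], suppose that no worker is worse than a fair coin. Write $v_+$ and $v_-$ for the positive and negative parts of a vector $v$. Set $\hat y_j=+1$ if $\|(\hat\theta_j)_+\|\ge\|(\hat\theta_j)_-\|$, and set $\hat y_j=-1$ otherwise.

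**Theorem 3.10.** *In the crowd model, let Assumption 2.1 hold and let $r_k\ge0$ for all $k$. With probability at least $1-d^{-10}$, we have $\hat y_j=y_j$ for every task such that $\lambda\|r_{k_j}\|^2>4L^{17}\tau$.*

*Proof.* By symmetry, suppose that $y_j=1$. Taking positive or negative parts is a contraction. Hence, on the event of Theorem 3.8,
$$\|(\hat\theta_j)_-\|\le\sqrt{\mathcal E}<\|r_{k_j}\|-\sqrt{\mathcal E}\le\|(\hat\theta_j)_+\|.\qquad∎$$

## 4 Discussion

Suppose that $n\ge K$. The last term of (1) matters only when $n^2<d<K^4$. Outside this window, Theorem 3.2 matches both Corollary 3.9 and Theorem 3.10 up to factors $d^{o(1)}$, for $\lambda=1$. The window is empty when $K\le\sqrt n$.

Inside the window, Theorem 3.3 supports the endpoint $d=K^4$ for estimation. Its hard instances are not well separated, and we do not prove a lower bound along the whole curve $K/d^{1/4}$; see [4] for that question. For $n<K$, we do not know the optimal last term. Our reduction gives exactly equal weights only near $t=2\log K$. For larger $t$, it uses one additional type of vanishing weight. We have not optimized the logarithmic factors.

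Poisson sampling is used in an essential way, so Theorem 3.8 does not contain the single-answer result of [20]. With one answer per pair and many types, there is an obstruction familiar from mixtures of subcubes [5]. Let the reliability vectors be the $\pm1$ codewords of a dual BCH code on $t$ unknown workers, and zero elsewhere. The answers to a random task are then $\Omega(\log K/\log t)$-wise independent fair bits. For polylogarithmic $t$, moments of any fixed order reveal nothing about the types.

## 5 Proof of Theorem 3.8

We use two inequalities from [25], both for sums of independent $u\times u$ random matrices.

- **Matrix Chernoff.** If the summands are positive semidefinite, have norm at most $B$, and have expected sum $I$, then the smallest eigenvalue of the sum is at most $1/2$ with probability at most $ue^{-1/(8B)}$.
- **Matrix Bernstein.** Suppose that the summands $M_j$ are centered and have norm at most $B$. Suppose also that $\sum\mathbb EM_jM_j^\top$ and $\sum\mathbb EM_j^\top M_j$ have norm at most $v$. Then $\mathbb P(\|\sum M_j\|\ge x)\le2u\exp(-x^2/(2v+2Bx/3))$.

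### 5.1 Trimmed PCA: Proof of Lemma 3.4

The dimension of $U$ is at least halved in each iteration. There are therefore at most $2L$ iterations, and the output has dimension at most $K(2L+1)\le R$.

Fix an iteration, condition on the earlier ones, and put $B=L^4b(u)$. Every trimmed sample has squared norm at most $B$, whether or not its class is regular.

**The variance on $U^-$.** Let $\widehat\Sigma=\sum_j\widetilde W_j\widetilde W_j^\top$ and $\Sigma=\mathbb E\widehat\Sigma$. Put $M=\Sigma+hBI$ for an integer $h=CL$. Apply matrix Chernoff to the matrices $M^{-1/2}\widetilde W_j\widetilde W_j^\top M^{-1/2}$, together with $h$ deterministic copies of $BM^{-1}$. Each has norm at most $1/h$, and their expected sum is $I$. With overwhelming probability, we obtain
$$\Sigma\preceq2\widehat\Sigma+hBI.$$
Since $\operatorname{tr}\widehat\Sigma\le dB$, the eigenvalues of $\widehat\Sigma$ on $U^-$ are at most $2dB/u$. Hence
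$$\|\Pi_{U^-}\Sigma\Pi_{U^-}\|\le CB(d/u+L).\tag{2}$$

**The signal on $U^-$.** Condition also on the samples $W_j$, so that $U^-$ is fixed. Let $\widehat H$ be the matrix in Step 3. Its expectation is
$$H=\sum_j\psi_j\psi_j^\top,\qquad\psi_j=\Pi_{U^-}\mathbb E\widetilde W_j'.$$
Trimming changes the means, but $\psi_j$ still depends only on the class of $j$. Thus $H$ is positive semidefinite and has rank at most $K$.

The centered summands of $\widehat H$ have norm at most $2B$. Both variance parameters are at most $B$ times the left side of (2). Matrix Bernstein gives, with overwhelming probability,
$$\|\widehat H-H\|\le CBL\big(\sqrt{d/u}+1\big)\le CBL^2\sqrt{d/u}=:\xi,$$
where we used $u\le16L^2d$. In particular, the $(K+1)$st singular value of $\widehat H$ is at most $\xi$.

Let $e$ be the component of $\psi_j$ orthogonal to the vectors selected in Step 3. The class of $j$ has at least $d/K$ members, and $\langle e,\psi_j\rangle=\|e\|^2$. Therefore
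$$\frac dK\|e\|^4\le e^\top He\le2\xi\|e\|^2,$$
which gives $\|e\|^2\le CL^6Kb(u)/\sqrt{ud}$.

**The effect of trimming.** For a regular class, Markov's inequality shows that a sample is trimmed with probability at most $L^{-4}$. Applying Cauchy–Schwarz in each direction gives
$$\|\mathbb E\widetilde W-\Pi_U\mathbb EW\|^2\le L^{-4}S.$$
The part of $\Pi_{U^-}\mathbb EW$ missed in this iteration therefore has squared norm at most $2L^{-4}S+2\|e\|^2$.

The spaces $U^-$ from all iterations, together with the final $U$, form an orthogonal decomposition of $E$. Summing over at most $2L$ iterations proves the lemma. ∎

### 5.2 The Tensor Chain: Proof of Lemma 3.5

The spaces to which Algorithm 1 is applied have dimension at most $\max(n,R^2)\le16L^2d$. Fix a class with $1+\|x\|^2\le s$. We first check that it is regular at step $p$, with $S=s^p$.

For $p=1$, this follows from $\mathbb EYY^\top\preceq xx^\top+I$. For $p\ge2$, condition on $V_1,\dots,V_{p-1}$, and note that $E\subset V_1^{\otimes p}$. On $V_1$, the second moment of $\Pi_{V_1}Y$ is at most
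$$\Gamma=(\Pi_{V_1}x)(\Pi_{V_1}x)^\top+I.$$
Since the views are independent, $\mathbb EWW^\top$ is at most the compression of $\Gamma^{\otimes p}$ to $E$. The largest eigenvalue of $\Gamma^{\otimes p}$ is at most $s^p$. At most $pR_1$ further eigenvalues exceed $s^{p-2}$, and these are at most $s^{p-1}$. Its $u$ largest eigenvalues therefore sum to at most $b_p(u)$. This proves regularity.

We now evaluate the bound of Lemma 3.4, using $\sqrt{K/d}\le d^{-1/4}$. For $p=1$ and $K<u\le n$,
$$\frac{Kb_1(u)}{s\sqrt{ud}}\le d^{-1/4}+\frac\tau s.$$
For $p\ge2$ and $K<u\le RR_1$,
$$\frac{Kb_p(u)}{s^p\sqrt{ud}}\le d^{-1/4}+\frac{qR_1\sqrt{K/d}}s+\frac{K\sqrt{RR_1/d}}{s^2}\le d^{-1/4}+\frac{CL^2\tau}s+\frac{4L\tau^2}{s^2}.$$
The last step uses $R_1\le\sqrt{nR}$ and $RR_1\le16L^2K\min(n,K)$. This is where the two nonconstant terms of $\tau$ arise.

Since $s\ge L^{12}\tau$, both bounds are at most $CL^{-10}$. Put $\epsilon=1/(20q)$. At each step, Lemma 3.4 gives
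$$\operatorname{dist}(\mathbb EW,V_p)^2\le CL^{-3}s^p\le\epsilon^2s^p.$$

Let $e_p=s^{-p/2}\operatorname{dist}(x^{\otimes p},V_p)$. Then $e_1\le\epsilon$. At step $p\ge2$, we have
$$\mathbb EW=\Pi_{V_{p-1}}x^{\otimes(p-1)}\otimes\Pi_{V_1}x.$$
The triangle inequality gives $e_p\le e_{p-1}+e_1+\epsilon$. Hence $e_q\le2q\epsilon=1/10$. ∎

### 5.3 Norm Estimates: Proof of Lemma 3.6

Condition on the chains, and assume that the conclusion of Lemma 3.5 holds for each of them. Fix $j,l$, and write $x=(\theta_j+\theta_l)/2-z$ and $a=\|x\|^2$. The vectors $Y_1,\dots,Y_q$ are independent, with mean $x$ and covariance at most $I$. The second moment of their tensor product is therefore at most $(xx^\top+I)^{\otimes q}$.

**Part (i).** Since $\dim V_q\le R$, we have $\mathbb EG^2\le R(1+a)^q$. By the inequalities of Markov and Hoeffding, every median is at most
$$(4R)^{1/q}(1+a)\le1.001(1+a)$$
with overwhelming probability. Here we used $4R\le d$ and $q=2000L$.

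**Part (ii).** If $1+a<T/1000$, there is nothing to prove. Otherwise, one of the levels satisfies $1+a\le s\le(1+1/q)(1+a)$. Since $1+a\ge200q$,
$$a^q\ge s^q\,\frac{(1-1/(200q))^q}{(1+1/q)^q}\ge0.36\,s^q.$$
In this case $x$ is the centered mean of a class. Lemma 3.5 then gives $\|\Pi_{V_q}x^{\otimes q}\|\ge s^{q/2}/2$.

The covariance of $Y_1\otimes\dots\otimes Y_q$ is at most $(xx^\top+I)^{\otimes q}-(xx^\top)^{\otimes q}$. This matrix has norm at most
$$\max\{(1+a)^q-a^q,\ (1+a)^{q-1}\}\le qs^{q-1}.$$
Chebyshev's inequality in the direction of $\Pi_{V_q}x^{\otimes q}$ gives
$$\mathbb P\big(G<s^{q/2}/4\big)\le16q/s\le1/4.$$
With overwhelming probability, the median at this level is at least $16^{-1/q}s\ge0.999a$. A union bound over pairs and levels completes the proof. ∎

### 5.4 The Midpoint Test: Proof of Lemma 3.7

The views used in a round are independent of the current reference points. We may therefore assume that Lemma 3.6 holds at every $z_j$. Fix $j$, take $z=z_j$, and write $a=a_{jj}\le T$.

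Suppose that $l$ is in the class of $j$. Then $\|z_l-z_j\|\le2\sqrt T$. Each of $F(j,j)$, $F(l,l)$ and $F(j,l)$ is within $T/500$ of $a$. Hence $l\in A_j$, and so $|A_j|\ge d/K$.

Conversely, let $l\in A_j$. The first condition defining $A_j$ gives $a_{ll}\le9T$. We can thus apply part (ii) of Lemma 3.6 to $(l,l)$, and part (i) to $(j,l)$. The other two conditions then give
$$0.999\,a_{ll}\le a+0.013T,\qquad1.001\,a_{jl}\ge a-0.013T.$$
Since $a\le T$, it follows that $a_{ll}\le a+0.015T$ and $a_{jl}\ge a-0.015T$. By the parallelogram law,
$$\|\theta_j-\theta_l\|^2=2a+2a_{ll}-4a_{jl}\le0.09T.$$

The average of fresh views over $A_j$ therefore has expectation within $0.3\sqrt T$ of $\theta_j$. Its covariance has trace at most $nK/d\le\tau\le T/1000$. With overwhelming probability, the robust mean is at distance at most
$$0.3\sqrt T+6\sqrt{T/1000}<\sqrt{T/2}$$
from $\theta_j$. ∎

### 5.5 Completion of the Proof

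**Accuracy.** The initial points satisfy $\|z_j-\theta_j\|^2\le36n$ with overwhelming probability. There are $O(L)$ rounds. By Lemma 3.7, the output of Algorithm 2 satisfies
$$\max_j\|\hat\theta_j-\theta_j\|^2\le1000L^{12}\tau.\tag{3}$$

**Number of views.** A chain makes $q$ calls to Algorithm 1. Each call uses $O(L)$ samples per task, and each sample uses at most $q$ views. Computations for different reference points, levels or pairs may share the views allotted to a given step, because we combined them only by union bounds. A round therefore uses $O(L^3)$ views per task, and $J=CL^4$ views suffice in total.

**Running time.** We store an orthonormal basis of $V_p$ by its coordinates in the product basis of $V_{p-1}\otimes V_1$. This takes at most $R^3$ numbers. Projections are evaluated by the recursion
$$\Pi_{V_p}(Y_1\otimes\dots\otimes Y_p)=\Pi_{V_p}\big(\Pi_{V_{p-1}}(Y_1\otimes\dots\otimes Y_{p-1})\otimes\Pi_{V_1}Y_p\big).$$
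No tensor of high order is ever written out, so the running time is polynomial.

**Views in the Gaussian model.** For each task, draw independent $g_1,\dots,g_J\sim N(0,JI)$, and let $\bar g$ be their average. The vectors $X_j+g_h-\bar g$, for $h\in[J]$, are jointly Gaussian and uncorrelated. They are thus independent with distribution $N(\theta_j,JI)$.

**Views in the crowd model.** Multiply all answers to each task by a fair random sign, drawn independently for each task. Undo this sign in the final estimate. Define a class by the type and the modified label. By Hoeffding's inequality, every class has at least $d/(4K)$ tasks with overwhelming probability. We run the algorithm with $4K$ in place of $K$, which multiplies $\tau$ by at most four.

Assign each answer independently to one of $J$ groups. In each group, sum the answers of each worker and multiply by $J/\lambda$. By Poisson thinning, this gives independent views. Their mean is the signed version of $\theta_j$, and their covariance is $(J/\lambda)I$.

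In either model, divide the views by $\sqrt{J/\lambda}$, apply (3), and scale back. The squared error is at most $CL^{16}\tau/\lambda\le L^{17}\tau/\lambda$. ∎

## 6 Conclusion

With $K$ arbitrary task types, $nK^2+K^4$ tasks suffice to cluster and label in polynomial time at polylogarithmic signal strength. The same number of samples suffices for spherical Gaussian mixtures. The first term is necessary under a planted clique conjecture, and the second is necessary for estimation in the low-degree sense. The optimal number of tasks remains open when there are fewer workers than types.

## Appendix A. Proof of Theorem 3.2

The planted submatrix will become the pair of centers $\pm\mu_1$. The reduction generates the other centers itself. The unplanted rows of the input become pure noise, so the mixture must have room for them. In (a) and (c), the zero type provides this room. In (b), we show that the other components together already contain a multiple of $N(0,I)$.

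### A.1 Parameters

Let $\gamma=\eta/4$. In (a) and (c), set $\rho=\beta=1/L$. In (b), set $\rho=0$ and $\beta=K^{-\gamma}$. Put
$$\omega=\frac{1-\rho}K,\qquad\varepsilon=\frac\omega{\beta+\omega}.$$
For large $d$, we have $d^{-\gamma}\le\beta=o(1)$, $\omega\le\beta$ and $\varepsilon\le d^{\gamma-\eta}$.

Choose powers of two $N$, $k_0$ and $h$ such that
$$4\beta d\le N<8\beta d,\qquad\tfrac12N^{1/2-\gamma}<k_0\le N^{1/2-\gamma},\qquad\frac{LN\varepsilon}{k_0}\le h<\frac{2LN\varepsilon}{k_0}.$$
Let $a=\lfloor n^{1/2-\gamma}\rfloor$. We have $d/K\le N\varepsilon\le8d/K$ and $2L\varepsilon\le1$. Hence $h\ge1$, and $h$ divides $N/k_0$. For large $d$,
$$t_1:=\frac a{2L^2h}\ge\frac{ak_0K}{32L^3d}\ge d^{-3\gamma}K\sqrt{n/d}\ge t.\tag{4}$$

### A.2 Producing One Hidden Pair of Centers

Start from an instance of the problem in Assumption 3.1. Let $S$ be its planted column set, and write $\phi$ for a standard Gaussian density.

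1. Replace each one by a draw from $N(1/L,1)$. Replace each zero by a draw from the density proportional to $(2\phi(x)-\phi(x-1/L))_+$. The discarded negative part has mass $e^{-cL^2}$. A fair bit therefore becomes $N(0,1)$, up to that error in total variation.
2. Divide each part into groups of $h$ rows. Multiply each group by an orthogonal Hadamard matrix. This preserves the noise, and turns each planted row into $h$ rows with means $\pm\mathbf 1_S/(L\sqrt h)$.
3. Keep each row with probability $\pi=N\varepsilon/(k_0h)\le1/L$, and otherwise replace it by fresh noise. Apply independent random signs and a uniform permutation to the rows.

The number of nonzero row means is now $\mathrm{Bin}(k_0h,\pi)$. The distribution $\mathrm{Bin}(m,p)$ is within $p$ of $\mathrm{Poisson}(mp)$ in total variation [1]. Hence this count is within $\pi+\varepsilon=o(1)$ of $\mathrm{Bin}(N,\varepsilon)$.

Up to an error $o(1)$, we thus have the matrix $u\mathbf 1_S^\top/(L\sqrt h)$ plus standard Gaussian noise. The coordinates of $u\in\{0,\pm1\}^N$ are independent and symmetric, with $\mathbb P(u_i\ne0)=\varepsilon$. Under the null, $u=0$.

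Add and subtract a fresh standard Gaussian matrix, and divide by $\sqrt2$. This gives two matrices $A$ and $A'$ with independent noise and common mean $\sqrt{t_1/a}\,u\mathbf 1_S^\top$. Set $A'$ aside. Shrink $A$ and add noise so that $t_1$ is replaced by $t$, as (4) permits. In (a) and (b), also apply a uniformly random rotation of $\mathbb R^n$.

Under the alternative, the rows of $A$ are now independent given $\mu_1$, with distribution
$$(1-\varepsilon)N(0,I)+\tfrac\varepsilon2N(\mu_1,I)+\tfrac\varepsilon2N(-\mu_1,I).$$
In (a) and (b), $\mu_1$ is uniform on the sphere. In (c), $\mu_1=\sqrt{t/a}\,\mathbf 1_S$.

### A.3 Completing the Mixture

Draw $\mu_2,\dots,\mu_K$ independently from the distribution of $\mu_1$. The part of the target density that does not involve $\mu_1$ is
$$p(x)=\rho\phi(x)+\frac\omega2\sum_{k=2}^K\big(\phi(x-\mu_k)+\phi(x+\mu_k)\big).$$
Let $\zeta=\int(\beta\phi-p)_+$. We claim that $\mathbb E\zeta=o(1/d)$. In (a) and (c), $\zeta=0$.

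In (b), we have $t=(2+\gamma)\log K$. Put $b_0=\sqrt{(2-\gamma)\log K}$, and draw $x\sim N(0,I)$. Except with probability $2e^{-c\gamma^2n}$, the norm of a standard Gaussian vector lies between $(1-\gamma/100)\sqrt n$ and $(1+\gamma/100)\sqrt n$. Fix $x$ with such a norm, and write $\mu_k=\sqrt t\,g/\|g\|$ with $g$ standard Gaussian. For large $d$,
$$\mathbb P\big(\langle x,\mu_k\rangle\ge b_0\sqrt t\big)\ge\mathbb P\big(N(0,1)\ge(1+\gamma/40)b_0\big)-2e^{-c\gamma^2n}\ge K^{-1+\gamma/4}.$$
These events are independent over $k$. One of them therefore occurs, except with probability $\exp(-K^{\gamma/4}/2)$. When it does,
$$\frac{p(x)}{\phi(x)}\ge\frac{e^{b_0\sqrt t-t/2}}{2K}=\frac12K^{\sqrt{4-\gamma^2}-2-\gamma/2}\ge K^{-\gamma}=\beta.$$
This proves the claim.

Generate each of the $d$ tasks as follows. With probability $\beta+\omega$, take the next unused row of $A$. Otherwise, sample from the density proportional to $(p-\beta\phi)_+$. Rejection sampling from the normalized density $p$ does this with acceptance probability at least $1/2$. With probability $1-o(1)$, at most $N$ rows of $A$ are needed.

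Mark a task by the value of $u$ in its row, or by zero if it did not come from $A$. Each of the marks $\pm1$ has probability $\omega/2$ and the required Gaussian distribution. The density of tasks with mark zero is within $2\zeta$ of $p$ in $L^1$.

Consequently, under the alternative, the joint distribution of the centers, the data and the marks is within $o(1)$ of that in the target mixture. In (a) and (b), this mixture is $\mathsf M(t,\rho)$.

In (c), let the label of a task be the sign of its center, and give the zero type uniformly random labels. Split each Gaussian entry into $L$ independent copies as in Section 5.5. Reveal the signs of a $\mathrm{Poisson}(1)$ number of these copies. With probability $1-o(1)$, no count exceeds $L$. The result is a crowd instance with
$$r_k=\big(2\Phi(\sqrt{t/(aL)})-1\big)\mathbf 1_{S_k},$$
where $S_k$ is the support of $\mu_k$ and $\Phi$ is the normal distribution function. Since $t\le a$, we have $\|r_k\|^2\ge ct/L$.

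### A.4 Turning a Successful Algorithm into a Test

Suppose that an algorithm contradicts the theorem. Run it on the generated data, stopping it at its polynomial time bound. We extract at most $d$ vectors $v\in\{0,\pm1\}^N$. We will show that, under the alternative, one of them satisfies
$$\langle v,u\rangle\ge cd/K\tag{5}$$
with probability bounded away from zero.

**Clustering.** For each output cluster, let $v$ indicate the rows of $A$ that it contains. For a true class $\mathcal C$, let $\delta(\mathcal C)$ be the size of its smallest symmetric difference with an output cluster or the empty set. The sum of $\delta(\mathcal C)$ over all classes is at most twice the number of misassigned tasks.

In the target mixture, the $2K$ nonzero classes have the same expected value of $\delta$, by symmetry. The class $\mathcal C_+$ of $\mu_1$ therefore satisfies $\mathbb E\delta(\mathcal C_+)\le d/(5K)$. Hence $\delta(\mathcal C_+)\le0.4d/K$ with probability at least $1/2$. Also, $|\mathcal C_+|\ge0.45d/K$ with probability $1-o(1)$. For the closest output cluster, $\langle v,u\rangle\ge|\mathcal C_+|-\delta(\mathcal C_+)$, which gives (5).

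**Labeling.** Let $v$ contain the estimated labels on the used rows of $A$, and zeros elsewhere. Then $\langle v,u\rangle=\sum_{j:k_j=1}\hat y_jy_j$. By symmetry among the $K$ types, this sum has expectation at least $(1/3-o(1))d/K$ in the target model. It is at most $2d/K$, except with probability smaller than every power of $1/d$. Thus (5) holds with probability bounded away from zero.

**The test.** Accept the alternative if one of the nonzero vectors $v$ satisfies
$$\|A'^\top v\|^2/\|v\|^2>n+4L\sqrt n.$$
The noise in $A'$ is independent of these vectors. Under the null, each statistic has the $\chi_n^2$ distribution, so the test accepts with probability at most $de^{-L^2}+o(1)$.

Under the alternative, a vector satisfying (5) gives a noncentral $\chi^2_n$ statistic. By (4) and $\|v\|^2\le d$, its noncentrality is
$$\Lambda=\frac{t_1\langle v,u\rangle^2}{\|v\|^2}\ge\frac{ct_1d}{K^2}\ge cd^{-3\gamma}\frac{\sqrt{nd}}K\ge cd^\gamma\sqrt n.$$
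Its mean is $n+\Lambda$ and its variance is $2n+4\Lambda$. By Chebyshev's inequality, it exceeds the threshold with probability $1-o(1)$. The test thus has constant advantage, contradicting Assumption 3.1. ∎

## Appendix B. Proof of Theorem 3.3

We add a rare pair of distant centers. We then move the other centers slightly, so that the covariance of the mixture is unchanged.

### B.1 The Two Distributions

Let $x$ be uniform on the $2D$ zeros of the Chebyshev polynomial $T_{2D}$, and put
$$y=2\sum_{k=1}^DT_k'(0)T_k(x).$$
The pair $(x,y)$ is symmetric under a joint change of sign, and $|y|\le2D^2$. Discrete orthogonality of the Chebyshev polynomials gives $\mathbb E[yP(x)]=P'(0)$ for every polynomial $P$ of degree at most $D$. In particular,
$$\mathbb E[yx^p]=\mathbf 1\{p=1\}\qquad(0\le p\le D).\tag{6}$$

Let $m=\lfloor K/(32D^5)\rfloor$, $\varepsilon=4/K$ and $g_0=2\varepsilon Dm$. Then $g_0\mathbb Ey^2\le4D^4g_0\le1$. By the intermediate value theorem, there is $g\in[0,g_0]$ with $2g-g^2\mathbb Ey^2=g_0$. It satisfies $|gy|\le1$.

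Draw $w$ uniformly from $\{\pm m^{-1/2}\}^m$, and regard it as a vector in $\mathbb R^n$. Let $e_i$ be a uniformly random one of the first $m$ coordinate vectors, independent of $x$. Define
$$\nu_0=\tfrac12\delta_0+\tfrac12\operatorname{Law}(xe_i),$$
$$\nu_w=\big(\tfrac12-\varepsilon\big)\delta_0+\tfrac\varepsilon2\big(\delta_{\sqrt Dw}+\delta_{-\sqrt Dw}\big)+\tfrac12\operatorname{Law}(xe_i-gy\,w_iw).$$
Since $1/(4Dm)\ge2/K$, the first two properties in the theorem hold.

### B.2 Moments

Let $M_p(w)=\int\theta^{\otimes p}\,d(\nu_w-\nu_0)$. This vanishes for $p=0$, and for odd $p$ by symmetry. By the choice of $g$,
$$M_2(w)=\Big(\varepsilon D-\frac{2g-g^2\mathbb Ey^2}{2m}\Big)ww^\top=0.$$

For even $p$ with $4\le p\le D$, expand $(xe_i-gyw_iw)^{\otimes p}$. The terms with exactly one factor $w$ vanish in expectation, by (6). Hence
$$M_p(w)=\varepsilon D^{p/2}w^{\otimes p}+\sum_{I\subset[p],\,|I|\ge2}\alpha_IB_I(w),\qquad|\alpha_I|\le1.$$
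Here $B_I(w)$ is the average over $i\in[m]$ of $w_i^{|I|}$ times the tensor with $w$ in the positions of $I$ and $e_i$ in the other positions.

Let $w'$ be an independent copy of $w$, and put $\varrho=\max(|\langle w,w'\rangle|,m^{-1/2})$. In $\langle B_I(w),B_{I'}(w')\rangle$, the scalar factors contribute at most $m^{-2}$. Each position in $I\cup I'$ contributes at most $\varrho$. If $I\cup I'=[p]$, there are at least four such positions. Otherwise there are at least two, and the two averaging indices must agree, which has probability $1/m\le\varrho^2$. In both cases,
$$|\langle B_I(w),B_{I'}(w')\rangle|\le m^{-2}\varrho^4.$$
Since $\varepsilon\le1/m$ and $D\le m$, we also have
$$\varepsilon D^{p/2}|\langle w^{\otimes p},B_I(w')\rangle|\le\varepsilon\varrho^2(D/m)^{p/2}\le D^2m^{-2}\varrho^4.$$
The two leading terms have inner product at most $m^{-2}(D\varrho)^p$. There are at most $2^p$ sets $I$. Therefore the kernel
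$$\kappa(w,w')=\sum_{p\le D}\frac{\langle M_p(w),M_p(w')\rangle}{p!}$$
satisfies $|\kappa|\le Cm^{-2}D^4\varrho^4e^{D\varrho}$.

The variable $\sqrt m\,\varrho$ is sub-Gaussian with a universal constant, and $D^2\le\sqrt m$ for large $K$. For $1\le k\le D$, Cauchy–Schwarz now gives
$$\mathbb E|\kappa|^k\le\big(CD^4k^2m^{-4}\big)^k\le\big(CD^{26}K^{-4}\big)^k.\tag{7}$$

### B.3 Polynomials of the Samples

Put $Q=\nu_0*N(0,I)$ and $P_w=\nu_w*N(0,I)$. Let $\ell_\theta$ be the projection of $e^{\langle\theta,\cdot\rangle-\|\theta\|^2/2}$ onto polynomials of degree at most $D$ in standard Gaussian $L^2$. The Hermite expansion gives
$$\langle\ell_\theta,\ell_{\theta'}\rangle=\sum_{p\le D}\frac{\langle\theta,\theta'\rangle^p}{p!}.$$
On these polynomials, integration against $P_w-Q$ is represented by $\psi_w=\int\ell_\theta\,d(\nu_w-\nu_0)$. Moreover, $\langle\psi_w,\psi_{w'}\rangle=\kappa(w,w')$.

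Write $f=\sum_Sf_S$ for the Efron–Stein decomposition under $Q^{\otimes d}$. Only sets with $|S|\le D$ occur. Each $f_S$ has degree at most $D$ and has zero $Q$-mean in each of its arguments. Thus, for $S\ne\emptyset$,
$$|\mathbb E_1f_S|=\Big|\mathbb E_w\int f_S\,d(P_w-Q)^{\otimes S}\Big|\le\|f_S\|_{L^2(N(0,I)^{\otimes S})}\big(\mathbb E|\kappa|^{|S|}\big)^{1/2}.$$
Since $Q\ge\frac12N(0,I)$, the Gaussian norm of $f_S$ is at most $2^{|S|/2}$ times its norm under $Q^{\otimes S}$. Sum over $S$, and apply Cauchy–Schwarz and (7):
$$|\mathbb E_1f-\mathbb E_0f|^2\le\operatorname{Var}_0(f)\sum_{k=1}^D\big(CdD^{26}K^{-4}\big)^k.$$
Finally, $dD^{26}K^{-4}\le K^{-2\eta/15}\to0$. ∎
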